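\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Ocq}{\Omega_{\rm pid}^{\rm cq}}
\newcommand{\Osys}{\Omega_{\rm pid}}
\newcommand{\Olin}{\Omega_{\rm pid}^{\rm lin}}

\begin{document}

\title{A Short Proof of the Exact PID and PI Gain Regions\\
for Uncertain Non-Affine MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

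\begin{abstract}
Which proportional--integral--derivative (PID) gains regulate a whole class
of uncertain nonlinear plants at a uniform exponential rate? Zhao recently
answered this question for scalar gains and second-order non-affine plants
with $m\ge2$ channels, bounded state Jacobians, and a strongly monotone
input map. The admissible gains are those that stabilize all linear plants
of the class, and they all have a common quadratic certificate. This paper
gives a short, self-contained proof of that theorem, including its
frequency-domain and algebraic descriptions of the region. The intermediate
value theorem selects one frequency. At this frequency, explicit formulas
produce either a linear plant with an undamped oscillation or a Lyapunov
function for the entire class. The symmetry and rank reductions, minimax
theorem, root continuation, and asymptotic expansions of the original proof
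are not needed. The argument also reduces membership in the region to a
test at a single frequency, and it yields a brief proof of Zhao's PI
theorem for first-order plants with $m\ge2$ channels.
\end{abstract}

\section{Introduction}

Proportional--integral--derivative (PID) controllers are routinely applied
to plants for which only rough bounds are known~\cite{AH}. It is therefore
useful to know exactly which gains such bounds permit. For linear plants,
stabilizing sets can be computed from the characteristic
polynomial~\cite{DHB}. For nonlinear plants, one usually works with a
Lyapunov function and must then ask how many gains it misses.

For second-order non-affine multi-input multi-output (MIMO) plants, Zhao
and Guo~\cite{ZG} obtained a sufficient region from an explicit quadratic
form. Xiang and Zhao~\cite{XZ} gave a sufficient region and a necessary
one, which is also sufficient under an added structural assumption. Zhao,
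Zhu and Guo~\cite{ZZG} found the exact region for asymptotic regulation of
scalar plants, and of affine plants with symmetric Jacobians, under
one-sided derivative bounds.

Our subject is the central result of Zhao~\cite{Z}, which concerns uniform
exponential regulation and assumes no symmetry. It compares the gains
$\Ocq$ that have a common quadratic certificate, the gains $\Osys$ that
regulate the nonlinear class, and the gains $\Olin$ that stabilize its
linear members. For $m\ge2$ channels,
\[
\Ocq=\Osys=\Olin ,
\]
and this set has both an algebraic and a frequency-domain description. The
proof in~\cite{Z}, the only one we know, has three parts. It computes
$\Ocq$ by group averaging, normalization, a rank reduction for Gram
matrices, and Sion's minimax theorem. It computes $\Olin$ with a
continuation of characteristic roots. It then matches the two answers by
studying a critical derivative gain, using two asymptotic expansions and a
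double-root argument.

We replace these parts by one cycle of implications. A quadratic Lyapunov
function with two free weights is required to lose nothing along a circular
motion of frequency $\omega$. This requirement is one scalar equation for
$\omega$, and a sign change shows that it has a solution. At that solution
the Lyapunov estimate succeeds precisely when the circular motion cannot be
sustained by the worst-case linear plant. The contributions are as follows.

\emph{i) A short proof of endpoint coincidence.}
For $m\ge2$ we prove the equality above and both descriptions of the
region. The main step consists of two derivative identities, a completion
of squares, and the intermediate value theorem. No result of~\cite{Z} is
assumed.

\emph{ii) A single-frequency test.}
For positive gains, the frequency inequality of~\cite{Z} need only be
checked at the root of one scalar equation. The same root gives the
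certificate in closed form.

\emph{iii) The PI region.}
The same Lyapunov calculation, together with a sum of two roots, proves the
PI theorem of~\cite{Z} for $m\ge2$.

Several ingredients are borrowed. Up to parametrization, our PID Lyapunov
functions are those of~\cite{Z}, which extend the one in~\cite{ZG}. The
oscillating plants, and the idea of making Young's inequality tight at a
worst frequency, also come from~\cite{Z}. The mean-value representation is
used in~\cite{ZG,Z}. Building Lyapunov functions from total derivatives of
quadratic forms is classical~\cite{BW,WT}, as is the link between quadratic
stability and constant multipliers~\cite{PD}. The new step is
Lemma~\ref{lem:frequency}, which finds the frequency and the weights
without solving an optimization problem.

Sections~\ref{sec:pid} and~\ref{sec:pi} state the PID and PI results.
Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion}
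concludes.

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean norm and its induced matrix norm,
$\Sym(A)=(A+A^\top)/2$, and $\col$ for vertical stacking. The symbols
$\succeq$ and $\succ$ refer to the semidefinite order. A matrix is Hurwitz
if its spectrum lies in the open left half-plane. We identify $\R^2$ with
$\mathbb C$. Multiplication by $\zeta\in\mathbb C$ is then a real
$2\times2$ matrix with norm $|\zeta|$ and symmetric part $(\Re\zeta)I_2$.

\section{PID control of second-order MIMO systems}\label{sec:pid}

This section recalls the three gain regions of~\cite{Z}, proves the easy
inclusions between them, and states the main theorem.

\subsection{Problem formulation and the three gain regions}

Fix $L_1,L_2,b>0$. The plant and controller are
\[
\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2,u),\qquad
u=k_pe+k_i\eta+k_d\dot e,
\]
where $x_1,x_2,u\in\R^m$, the gains are real scalars, $e=y^*-x_1$ for a
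constant reference $y^*$, and $\eta(t)=\int_0^te(s)\,ds$. Call a triple of
real $m\times m$ matrices $(D_1,D_2,\Theta)$ \emph{admissible} if
\[
\norm{D_1}\le L_1,\qquad \norm{D_2}\le L_2,\qquad \Sym(\Theta)\succeq bI_m .
\]
The class $\mathcal F_{L_1,L_2,b}$ consists of the $C^1$ maps $f$ whose
Jacobians with respect to $(x_1,x_2,u)$ form an admissible triple at every
point. A continuous strongly monotone map of $\R^m$ is bijective, so
$f(y^*,0,u^*)=0$ determines a unique $u^*$. For $k_i\ne0$ put
\[
z=\col(z_0,z_1,z_2):=\col(\eta-u^*/k_i,\,e,\,\dot e).
\]
Let $\A=\A(D_1,D_2,\Theta)$ be the matrix of the linear system
\begin{equation}\label{eq:loop}
\dot z_0=z_1,\qquad \dot z_1=z_2,\qquad
\dot z_2=D_1z_1+D_2z_2-\Theta q,\qquad q:=k_iz_0+k_pz_1+k_dz_2 .
\end{equation}

\begin{definition}[PID gain regions]
Let $k=(k_p,k_i,k_d)\in\R^3$.
\begin{itemize}
\item $k\in\Ocq$ if there are $P=P^\top\succ0$ and $\alpha>0$ with
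$P\A+\A^\top P\preceq-\alpha I_{3m}$ for all admissible triples. Such a $P$
is a \emph{common quadratic certificate}.
\item $k\in\Osys$ if $k_i\ne0$ and there are $M\ge1$ and $\lambda>0$ such
that, for all $f\in\mathcal F_{L_1,L_2,b}$, all references, and all plant
initial states, the solution exists on $[0,\infty)$ and satisfies
\begin{equation}\label{eq:decay}
\norm{z(t)}\le Me^{-\lambda t}\norm{z(0)},\qquad t\ge0 .
\end{equation}
\item $k\in\Olin$ if $\A$ is Hurwitz for all admissible triples.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:easy}
For every $m\ge1$, $\Ocq\subseteq\Osys\subseteq\Olin$.
\end{proposition}

\begin{proof}
Let $P$ be a certificate. Then $\A$ is nonsingular, so $k_i\ne0$. Average
the Jacobians of $f$ over the segment from $(y^*,0,u^*)$ to $(x_1,x_2,u)$.
Since $u-u^*=q$, the nonlinear loop takes the form \eqref{eq:loop} with
these averages as coefficients, and they are admissible by convexity. Hence
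$\frac{d}{dt}z^\top Pz\le-\alpha\norm z^2$. This excludes finite escape and
gives \eqref{eq:decay} with constants depending only on $P$ and $\alpha$.

Now let $k\in\Osys$ and fix an admissible triple. Take $y^*=0$ and
$f=D_1x_1+D_2x_2+\Theta(u-v)$ with $v\in\R^m$. Then
$z(0)=-\col(v/k_i,x_1(0),x_2(0))$ is arbitrary. Thus every solution of
\eqref{eq:loop} tends to zero, and $\A$ is Hurwitz.
\end{proof}

\subsection{Endpoint coincidence and a single-frequency test}

For positive gains and $\omega>0$, define
\begin{gather*}
\chi(\omega):=(k_i-k_d\omega^2)^2+k_p^2\omega^2,\qquad
r_j(\omega):=\frac{\omega^j}{\sqrt{\chi(\omega)}}\quad(j=1,2),\\
g(\omega):=L_1r_1(\omega)+L_2r_2(\omega)+k_pr_2(\omega)^2 .
\end{gather*}
For $d>0$, set
\[
h_1(d):=k_p^2-2k_i(k_d-d),\qquad h_2(d):=k_d^2-d^2 .
\]
Let $\omega_*$ be any solution of the \emph{balance equation}
\begin{equation}\label{eq:balance}
L_1\omega\,h_2(k_i/\omega^2)
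=\bigl(L_2+2k_pr_2(\omega)\bigr)\,h_1(k_i/\omega^2),
\qquad \omega>\sqrt{k_i/k_d}.
\end{equation}
Lemma~\ref{lem:frequency} shows that a solution exists. Finally, for
$\mu,\rho\in(0,1)$, put
\[
\Pi:=k_p^2-\frac{L_1^2}{4b^2\mu\rho(1-\mu)},\qquad
\Delta:=k_d^2-\frac{k_p}{b(1-\mu)}-\frac{L_2^2}{4b^2\mu(1-\rho)(1-\mu)} .
\]

\begin{theorem}[Exact PID gain region]\label{thm:pid}
Let $m\ge2$ and $L_1,L_2,b>0$. Then $\Ocq=\Osys=\Olin$. A gain triple lies
in this set if and only if its entries are positive and it satisfies one,
and hence all, of the following conditions:
\begin{itemize}
\item[\rm i)] $g(\omega)<b$ for every $\omega>0$;
\item[\rm ii)] $g(\omega_*)<b$;
\item[\rm iii)] for some $\mu,\rho\in(0,1)$, one has $\Pi>0$, $\Delta>0$,
and $k_i<\Pi/\bigl(2(k_d-\sqrt\Delta)\bigr)$.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:proofs}.

\begin{remark}
The equality of the regions is Theorem~2 of~\cite{Z}, and iii) is the
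description in its Theorem~1(ii). Multiplied by $\chi(\omega)$, condition
i) becomes the inequality
$b\chi-k_p\omega^4>(L_1\omega+L_2\omega^2)\sqrt\chi$ of its Proposition~2.
Condition ii) is an addition. The hypothesis $m\ge2$ cannot be dropped,
since $\Ocq\ne\Olin$ for $m=1$ \cite[Proposition~3]{Z}.
\end{remark}

\section{PI control of first-order MIMO systems}\label{sec:pi}

Fix $L\ge0$ and $b>0$, and consider $\dot x=f(x,u)$ in $\R^m$ with
$u=k_pe+k_i\eta$, $e=y^*-x$, $\eta(t)=\int_0^te(s)\,ds$, and $k_i\ne0$. The
class $\mathcal F_{L,b}$ consists of the $C^1$ maps with
$\norm{\partial f/\partial x}\le L$ and
$\Sym(\partial f/\partial u)\succeq bI_m$ everywhere. With $f(y^*,u^*)=0$
and $z=\col(z_0,z_1):=\col(\eta-u^*/k_i,e)$, the analogue of
\eqref{eq:loop} is
\begin{equation}\label{eq:piloop}
\dot z_0=z_1,\qquad \dot z_1=Dz_1-\Theta q,\qquad q:=k_iz_0+k_pz_1,
\end{equation}
where $\norm D\le L$ and $\Sym(\Theta)\succeq bI_m$. Certificates are
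defined as before. A family of plants is \emph{uniformly regulated} if its
closed-loop solutions exist on $[0,\infty)$ and satisfy \eqref{eq:decay}
with one pair $(M,\lambda)$. For $m\ge2$, let $J$ act as multiplication by
$\ii$ on the first two coordinates and as zero on the others.

\begin{theorem}[Exact PI gain region {\cite[Theorem~3]{Z}}]\label{thm:pi}
For $m\ge2$, $L\ge0$, $b>0$, and $k_i\ne0$, the following are equivalent:
\begin{itemize}
\item[\rm i)] the systems \eqref{eq:piloop} have a common quadratic
certificate;
\item[\rm ii)] $\mathcal F_{L,b}$ is uniformly regulated;
\item[\rm iii)] the family $f_\nu=Lx+(bI_m+\nu J)u$, $\nu=0,1,2,\dots$, is
uniformly regulated;
\item[\rm iv)] $k_p>0$, $k_i>0$, and $k_i+Lk_p<bk_p^2$.
\end{itemize}
\end{theorem}

\section{Proofs of the main results}\label{sec:proofs}

We first give a Lyapunov function with two weights and then choose the
weights. Theorem~\ref{thm:pid} follows by combining this choice with an
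oscillating plant. The PI case comes last.

\subsection{A Lyapunov function with two weights}

For positive gains and $c,d>0$, put $a_1:=c\,h_1(d)$ and
$a_2:=c\,h_2(d)-k_p$. Consider the condition
\begin{equation}\label{eq:C}
a_1>0,\qquad a_2>0,\qquad
\gamma:=c+\frac{L_1^2}{4a_1}+\frac{L_2^2}{4a_2}<b .
\end{equation}

\begin{lemma}\label{lem:certificate}
Let $m\ge1$. If the gains are positive and \eqref{eq:C} holds for some
$c,d>0$, then $k\in\Ocq$.
\end{lemma}

\begin{proof}
Let $V:=E+cW$, where
\begin{align*}
E&:=q^\top z_2-\tfrac12k_d\norm{z_2}^2-\tfrac12k_i\norm{z_1}^2,\\
W&:=k_ik_p\norm{z_0}^2+2k_i(k_d-d)z_0^\top z_1+k_pk_d\norm{z_1}^2 .
\end{align*}
Using only $\dot z_0=z_1$ and $\dot z_1=z_2$, we find
\begin{align*}
\dot E&=q^\top\dot z_2+k_p\norm{z_2}^2,\\
\dot W&=2k_ik_pz_0^\top z_1
+2k_i(k_d-d)\bigl(\norm{z_1}^2+z_0^\top z_2\bigr)+2k_pk_dz_1^\top z_2\\
&=\norm q^2-\norm{k_iz_0+dz_2}^2-h_1(d)\norm{z_1}^2-h_2(d)\norm{z_2}^2 .
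\end{align*}
For an admissible triple,
$q^\top\dot z_2\le-b\norm q^2+\sum_{j=1}^2L_j\norm q\norm{z_j}$. Dropping
the term $-c\norm{k_iz_0+dz_2}^2$ and completing squares gives
\begin{align}
\dot V&\le-(b-c)\norm q^2
+\sum_{j=1}^2\bigl(L_j\norm q\norm{z_j}-a_j\norm{z_j}^2\bigr)\notag\\
&=-(b-\gamma)\norm q^2
-\sum_{j=1}^2a_j\Bigl(\norm{z_j}-\frac{L_j}{2a_j}\norm q\Bigr)^2 .
\label{eq:squares}
\end{align}
The last expression vanishes only if $q=z_1=z_2=0$, that is, if $z=0$. It
is continuous, homogeneous of degree two, and independent of the triple.
Hence $\dot V\le-\alpha\norm z^2$ with one $\alpha>0$ for all admissible
triples.

It remains to see that $V$ is positive definite. Choose $\theta\ge b$ with
$\theta k_pk_d>k_i$. The triple $(0,0,\theta I_m)$ is admissible, and its
polynomial $s^3+\theta(k_ds^2+k_ps+k_i)$ passes the Routh--Hurwitz test.
Along this system $z(t)\to0$, so $V(z(0))=-\int_0^\infty\dot V\,dt>0$
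whenever $z(0)\ne0$.
\end{proof}

\subsection{Choice of the weights}

The following observation explains the balance equation. On a circular
motion of frequency $\omega$, one has $z_2=-\omega^2z_0$ and
$\norm{z_j}=r_j\norm q$. The dropped term then vanishes if
$d=k_i/\omega^2$, and the two squares in the sum in \eqref{eq:squares}
vanish if $a_j=L_j/(2r_j)$ for $j=1,2$. These are two equations for the one
remaining weight $c$, and \eqref{eq:balance} says that they agree.

\begin{lemma}\label{lem:frequency}
For positive gains, \eqref{eq:balance} has a solution. For every solution
$\omega_*$ there are $c,d>0$ with $a_1,a_2>0$ and $\gamma=g(\omega_*)$.
\end{lemma}

\begin{proof}
At $\omega=\sqrt{k_i/k_d}$ we have $h_2=0$ and $h_1=k_p^2$, so the left
side of \eqref{eq:balance} is smaller than the right. As $\omega\to\infty$,
we have $h_2\to k_d^2$ and $r_2\to1/k_d$, so the left side tends to
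infinity while the right side stays bounded. The intermediate value theorem
gives a solution.

Given a solution $\omega_*$, set $d:=k_i/\omega_*^2$, $r_j=r_j(\omega_*)$,
and $h_j=h_j(d)$. Since $d<k_d$, we have $h_2>0$, and then $h_1>0$ by
\eqref{eq:balance}. Put $c:=L_1/(2r_1h_1)$. As $r_2=\omega_*r_1$, equation
\eqref{eq:balance} gives $ch_2=(L_2+2k_pr_2)/(2r_2)$. Therefore
\[
a_j=\frac{L_j}{2r_j}>0,\qquad \frac{L_j^2}{4a_j}=a_jr_j^2=\frac{L_jr_j}{2},
\qquad j=1,2 .
\]
Expanding both sides shows that, for every $\omega$,
\begin{equation}\label{eq:chi}
h_1\omega^2+h_2\omega^4+(k_i-d\omega^2)^2=\chi(\omega).
\end{equation}
At $\omega_*$ this reads $h_1r_1^2+h_2r_2^2=1$. Multiplying by $c$ yields
\[
c=a_1r_1^2+(a_2+k_p)r_2^2=\tfrac12(L_1r_1+L_2r_2)+k_pr_2^2 .
\]
Hence $\gamma=c+\tfrac12(L_1r_1+L_2r_2)=g(\omega_*)$.
\end{proof}

\subsection{PID endpoint coincidence}

\begin{proof}[Proof of Theorem~\ref{thm:pid}]
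\emph{Step 1: gains in $\Olin$ are positive and satisfy {\rm i)}.}
Positivity follows from the triple $(0,0,bI_m)$, whose polynomial is
$s^3+b(k_ds^2+k_ps+k_i)$. Suppose that $g(\omega)\ge b$ for some
$\omega>0$. Let $K:=k_i-k_d\omega^2+\ii k_p\omega$, so that
$|K|^2=\chi(\omega)$, and write $r_j=r_j(\omega)$. On the first two
coordinates, let $D_j$ and $\Theta$ be multiplication by
\[
D_j=\frac{L_jr_jK}{(\ii\omega)^j},\qquad
\Theta=L_1r_1+L_2r_2+\frac{\ii\omega^3}{K}.
\]
On the remaining coordinates take $D_j=0$ and $\Theta=bI_{m-2}$. The first
block has $|D_j|=L_j$ and $\Re\Theta=g(\omega)\ge b$, so the triple is
admissible. For $z_j=(\ii\omega)^je^{\ii\omega t}$, $j=0,1,2$, we have
$q=Ke^{\ii\omega t}$, and $D_jz_j=L_jr_jq$ for $j=1,2$. Consequently
\[
D_1z_1+D_2z_2-\Theta q=-\ii\omega^3e^{\ii\omega t}=\dot z_2 .
\]
So \eqref{eq:loop} has a nonzero periodic solution, contradicting
$k\in\Olin$.

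\emph{Step 2: closing the cycle.}
For positive gains, i) implies ii), and ii) implies \eqref{eq:C} for some
$c,d>0$ by Lemma~\ref{lem:frequency}. With Lemma~\ref{lem:certificate} and
Proposition~\ref{prop:easy}, we obtain
\[
k\in\Olin\Rightarrow\text{i)}\Rightarrow\text{ii)}\Rightarrow\eqref{eq:C}
\Rightarrow k\in\Ocq\Rightarrow k\in\Osys\Rightarrow k\in\Olin ,
\]
where i), ii), and \eqref{eq:C} include positivity of the gains. All these
statements are therefore equivalent.

\emph{Step 3: condition {\rm iii)} is \eqref{eq:C} in other variables.}
The substitution
$(c,\varepsilon_1,\varepsilon_2)=b\,(1-\mu,\ \mu\rho,\ \mu(1-\rho))$ maps
$(0,1)^2$ onto the positive triples with sum $b$, and it gives
\[
\Pi=k_p^2-\frac{L_1^2}{4c\varepsilon_1},\qquad
\Delta=k_d^2-\frac{k_p}{c}-\frac{L_2^2}{4c\varepsilon_2}.
\]
Condition \eqref{eq:C} holds exactly when $b-c$ splits as
$\varepsilon_1+\varepsilon_2$ with $\varepsilon_j>0$ and
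$a_j>L_j^2/(4\varepsilon_j)$. After division by $c$, these two inequalities
become $\Pi>2k_i(k_d-d)$ and $\Delta>d^2$. Some $d>0$ satisfies both if and
only if $\Delta>0$ and $\Pi>2k_i(k_d-\sqrt\Delta)$. Since $\Delta<k_d^2$,
this is iii).
\end{proof}

The next two remarks are not needed for Theorem~\ref{thm:pid}.

\begin{remark}
The solution of \eqref{eq:balance} is unique. With the weights of
Lemma~\ref{lem:frequency}, the bounds $L_jr\le a_jr^2+L_j^2/(4a_j)$ and
identity \eqref{eq:chi} give
$g(\omega)\le g(\omega_*)-c\,(k_i-d\omega^2)^2/\chi(\omega)$ for all
$\omega>0$. Thus any solution is the strict global maximizer of $g$.
\end{remark}

\begin{remark}
For $m=1$, \cite[Theorem~1(i)]{Z} describes $\Ocq$ by the existence of
$P\succ0$ with $Pe_3=\kappa$ and $P\A+\A^\top P\prec0$ at the four triples
$(\pm L_1,\pm L_2,b)$. Here $e_3=(0,0,1)^\top$ and
$\kappa=(k_i,k_p,k_d)^\top$. For completeness, we recall the argument
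of~\cite{Z}. If $P$ is a certificate, letting $\Theta\to\infty$ gives
$(z^\top Pe_3)(\kappa^\top z)\ge0$ for all $z$. Two nonzero linear forms
with nonnegative product are positive multiples of each other, so we may
rescale $P$ to get $Pe_3=\kappa$. Conversely, if $Pe_3=\kappa$, then
$z^\top P\A z$ is nonincreasing in $\Theta$ and affine in $(D_1,D_2)$, so
its maximum occurs at one of the four triples.
\end{remark}

\subsection{The PI region}

\begin{proof}[Proof of Theorem~\ref{thm:pi}]
The implication i)$\Rightarrow$ii) is proved as in
Proposition~\ref{prop:easy}, and ii)$\Rightarrow$iii) holds because
$f_\nu\in\mathcal F_{L,b}$.

\emph{Step 1: {\rm iii)}$\Rightarrow${\rm iv)}.}
Take $y^*=0$ and $\theta=b+\ii\nu$. On the first two coordinates, the loop
has the characteristic polynomial $p_\nu(s)=s^2+(k_p\theta-L)s+k_i\theta$,
with roots $s_1,s_2$. The solution with $z_0(0)=0$ and $z_1(0)=1$ satisfies
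$z_1-s_2z_0=e^{s_1t}$ and $z_1-s_1z_0=e^{s_2t}$. So \eqref{eq:decay} forces
$\Re s_j\le-\lambda$ for every $\nu$. The case $\nu=0$ gives $k_p,k_i>0$.
As $\nu\to\infty$, the polynomial $p_\nu/\theta$ converges locally
uniformly to $k_ps+k_i$, so one root tends to $-k_i/k_p$ by Rouch\'e's
theorem. Since $\Re(s_1+s_2)=L-bk_p$, the real part of the other root tends
to $L-bk_p+k_i/k_p$. This limit is at most $-\lambda<0$, which proves iv).

\emph{Step 2: {\rm iv)}$\Rightarrow${\rm i)}.}
Put $c:=k_i/k_p^2+L/(2k_p)$ and
$V:=q^\top z_1-\frac12k_p\norm{z_1}^2+ck_ik_p\norm{z_0}^2$. Along
\eqref{eq:piloop},
\begin{align*}
\dot V&=q^\top\dot z_1+k_i\norm{z_1}^2
+c\bigl(\norm q^2-k_i^2\norm{z_0}^2-k_p^2\norm{z_1}^2\bigr)\\
&\le-(b-c)\norm q^2+L\norm q\norm{z_1}-\tfrac12Lk_p\norm{z_1}^2
-ck_i^2\norm{z_0}^2\\
&\le-\Bigl(b-\frac{k_i}{k_p^2}-\frac{L}{k_p}\Bigr)\norm q^2
-ck_i^2\norm{z_0}^2 .
\end{align*}
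By iv), the last form is negative definite. The system with $D=0$ and
$\Theta=bI_m$ is Hurwitz, so $V$ is positive definite as in
Lemma~\ref{lem:certificate}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For second-order plants with $m\ge2$ channels and the stated Jacobian
bounds, the exact PID region of~\cite{Z} is decided at one frequency. The
balance equation locates that frequency, and there the number $g(\omega_*)$
is both the threshold of an explicit Lyapunov estimate and the input bound
of an oscillating linear plant. This identity gives the coincidence of the
three regions and their descriptions together. It would be interesting to
know whether balance equations of this kind can be solved for plants of
higher order, where several multipliers must be matched at once.

\end{document}
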